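# Load–Reserve Query Complexity for Non-Gradient Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A load–reserve certificate bounds the time an isotropic diffusion needs to forget its starting point. It does not say whether another algorithm could reach the same law with less work. We answer this question for drifts that consist of a known dissipative reference and an unknown bounded residual. Let $\Lambda$ be the dimensionless load certified for this class. For gradient residuals of an Ornstein–Uhlenbeck reference, a recent result samples the stationary law with $O(\Lambda^{1/2}e^{\Lambda/4})$ queries. We show that without the gradient assumption the optimal exponent is four times larger. Up to constants, the worst-case query complexity lies between the Hardy capacity $\Lambda^{-1/2}e^{\Lambda}$ and $\Lambda^2$ times that capacity. The upper bound is dimension-free and holds for measurable residuals. The lower bound holds for smooth residuals and all adaptive algorithms, even when the target is promised to be close to one of two known Gaussians. For gradient residuals, two potential values decide the same promise problem. Corresponding bounds hold on finite windows.

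## 1 Introduction

Reflection coupling turns a radial bound on a drift into a rate of forgetting (Lindvall and Rogers, 1986; Eberle, 2016). Lyu and Huang (2026) use it to propagate errors through diffusion samplers. Their rate carries a factor $e^{-\Lambda}$, where the load $\Lambda$ measures how much expansion precedes the contractive tail of the radial profile. Their barrier profiles show that this factor cannot be removed from the associated one-dimensional Hardy inequality.

We ask whether it can be removed from the sampling problem. *Given oracle access to a certified drift, must every algorithm pay $e^{\Lambda}$ to reproduce the law that the drift generates?* An algorithm need not follow the dynamics. It may temper, split trajectories, or inspect the drift far from any typical path.

We study this for the bounded-amplitude transfers of Lyu and Huang, in which a bounded residual is added to a dissipative drift. Their certificate does not use whether the residual is a gradient. If it is, there is a large shortcut: for a Gaussian reference, Vence-Nogueira (2026) samples the stationary law with $O(\Lambda^{1/2}e^{\Lambda/4})$ potential values. Errors of trained score networks, however, have a non-gradient component (Khelifa et al., 2026). For general residuals we show that the shortcut disappears.

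**Theorem 1 (Informal).** *Consider*
$$dX_t=\{b(X_t)+v(X_t)\}\,dt+\sigma\,dB_t,$$
*where $b$ is known and $\alpha$-dissipative, and $v$ is unknown with $\|v\|_\infty\le\varepsilon$. The certified load is $\Lambda=\varepsilon^2/(\alpha\sigma^2)$. Let $Q$ be the number of evaluations of $v$ needed, in the worst case over dimension and reference, to sample the stationary law within total variation $1/4$. For large $\Lambda$,*
$$\Lambda^{-1/2}e^{\Lambda}\ \lesssim\ Q\ \lesssim\ \Lambda^{3/2}e^{\Lambda}.$$
*The lower bound already holds for $b(x)=-\alpha x$ and smooth $v$. See Theorems 2 and 3 and Corollary 1.*

The table compares the two classes for the linear reference. Both columns use the segment oracle of Section 3.3, which supplies potential values whenever a potential exists.

| Task | Gradient residual | General residual |
|---|---|---|
| Sample the stationary law | $O(\Lambda^{1/2}e^{\Lambda/4})$ (Vence-Nogueira, 2026) | $e^{\Lambda+O(\log\Lambda)}$ (Corollary 1) |
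| Decide which of two known Gaussians it is close to | at most $2$ (Proposition 1) | $\Omega(\Lambda^{-1/2}e^{\Lambda})$ (Theorem 3) |

**Contributions.**

- *Load as the query exponent.* No algorithm improves on the certified forgetting time by more than a polynomial in the load. Shorter windows cannot be fast-forwarded either.
- *A sampler without regularity.* A rejection step with a constant expected number of queries simulates bounded measurable residuals to high accuracy in every dimension. It attains the exponent.
- *Separation from gradients.* Choosing between two known Gaussian targets takes polynomially many drift evaluations for gradients and exponentially many in general. This persists when the residual has a constant Lipschitz bound.

### 1.1 Technique overview

For the upper bound, it suffices to simulate for the forgetting time. That time is exponentially long, so each step needs exponentially small error at polynomial cost. We expand the transition kernel around the reference and sample one term of the expansion. This gives an unbiased weight $1+\xi_1\cdots\xi_N$. Each $\xi_i$ is a projection of the noise onto one residual vector, so its tails do not depend on the dimension. On a short step the weight lies in $[0,2]$ with very high probability and can be used for rejection.

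For the lower bound, we start from a known symmetric double well with lifetime about $e^{\Lambda}$. We add a *gate*, which opens when the state makes a rare excursion in a secret direction $\theta$. In the left well, an open gate turns the residual from the direction of the well to the direction $\theta$. This has two effects. The residual now holds the gate open, and the reference carries the particle to the top of the barrier.

The crossing therefore uses none of the amplitude budget. The whole budget goes to holding the gate, which can be made almost as rare as a spontaneous crossing. It still empties the left well, although a query finds it only with probability about $e^{-\Lambda}$.

## 2 Related work

We group earlier results by whether they bound a mixing time, a query count, or a simulation error.

**Radial certificates.** Forgetting under a radial profile goes back to Lindvall and Rogers (1986) and Eberle (2016). Eberle and Majka (2019) treat Euler schemes. The load, the Hardy capacity and the bounded-amplitude transfer are taken from Lyu and Huang (2026). These works analyze a given dynamics and do not constrain other algorithms. Lemma 3 below is a routine instance of their coupling argument.

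**Oracle complexity without log-concavity.** Ge, Lee and Risteski (2018) and He and Zhang (2025) prove exponential lower bounds by hiding a region that carries substantial mass. The closest result to ours is by Vence-Nogueira (2026). For $L$-Lipschitz $f$ and the standard Gaussian $\gamma$, it shows that sampling the law proportional to $e^f\gamma$ has dimension-free expected complexity $\Theta(Le^{L^2/8})$ in values of $f$. In our normalization $\Lambda=L^2/2$. We use this result only for comparison.

Hiding a feature in a random direction is a standard device. Here the modes are public, and the hidden feature is a route between them.

**Non-reversible stationary laws.** Landauer (1975) observed that, away from equilibrium, the relative occupation of two states can depend on the kinetics in rarely visited regions. Our gate realizes this effect at the largest exponent that a bounded residual permits. Bressan, Peserico and Pretto (2018) separate reversible from general finite chains for the estimation of stationary probabilities. Our lower bound also covers rare-event methods such as forward flux sampling (Allen et al., 2005) and adaptive splitting (Cérou and Guyader, 2007).

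**High-accuracy simulation.** For bounded measurable drift, a randomized Euler scheme has order $1/2$ in total variation (Bencheikh and Jourdain, 2022). Inserting a polynomial error bound of this kind into the certificate loses the sharp exponent.

Our weight is a parametrix estimator of the type developed by Bally and Kohatsu-Higa (2015), Andersson and Kohatsu-Higa (2017), and Henry-Labordère, Tan and Touzi (2017). Rejection from randomized likelihood evaluations appears in Beskos and Roberts (2005) and Chen et al. (2026). Lemma 1 combines these ideas, with a bound that involves neither the dimension nor any regularity of the residual.

## 3 Query inputs and the Hardy time

This section fixes the drift class, its time scale and the oracles. Throughout, $c$ and $C$ denote positive universal constants, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

### 3.1 Reference and residual

We consider windows on which the drift is frozen in time, as in a corrector phase at a fixed noise level. Measure time in units of $1/\alpha$ and space in units of $\sigma/\sqrt{2\alpha}$. The equation becomes
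$$dX_t=\{b(X_t)+v(X_t)\}\,dt+\sqrt2\,dB_t,\qquad X_0=0,\tag{1}$$
and the amplitude becomes $G=\varepsilon\sqrt{2/\alpha}/\sigma$.

**Assumption 1 (Bounded-amplitude window).** The reference $b:\mathbb R^d\to\mathbb R^d$ is smooth, its derivatives of positive order are bounded, and
$$\langle b(x)-b(x'),x-x'\rangle\le-|x-x'|^2.$$
The residual $v$ is Borel and satisfies $|v|\le G$, where $G\ge1$.

The derivative bounds on $b$ enter no estimate. By Girsanov's theorem, (1) has a unique weak solution. Write $P_t$ for its semigroup, $\mu_T^v$ for the law of $X_T$, and $\mu_\infty^v$ for the stationary law, which exists by Lemma 3. A superscript $0$ refers to $v=0$.

### 3.2 Load and capacity

The drift has the certified profile $\kappa(r)=1-2G/r$. With $\sigma^2=2$, its dimensionless load is
$$\Lambda=\frac1{2\sigma^2}\int_0^\infty[-\kappa(r)]_+\,r\,dr=\frac{G^2}2 .$$
Its Hardy capacity is $\sup_{r>0}\int_0^r\Phi^{-1}\int_r^\infty\Phi$, where $\Phi(r)=e^{Gr/2-r^2/8}$. Put
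$$m(r)=\frac{e^{r^2/2}}r,\qquad M=m(G),\qquad H=\min\{T,M\}.$$
The capacity is comparable to $M$ (Appendix A), and we call $M$ the Hardy time.

### 3.3 Oracles

**Definition 1 (Queries).** A *point query* at $x$ returns $v(x)$. For smooth $v$, a *segment query* at $x$ returns $v$ and all its derivatives on the segment $[0,x]$.

If $v=\nabla f$, a segment query determines $f(x)-f(0)$. Our sampler uses only point queries, while our lower bound allows segment queries.

**Definition 2 (Query complexity).** Algorithms are randomized and adaptive. They know $d,b,G,T$, and computations that do not involve $v$ are free. Let $Q_T(G)$ be the least $q$ with the following property. For every $d$ and $b$, some algorithm making at most $q$ point queries has output within total variation $1/4$ of $\mu^v_T$ for every admissible $v$. Define $Q_T(G,\ell)$ in the same way for $\ell$-Lipschitz residuals.

## 4 Main results: the load is the query exponent

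We first bound the cost of simulation, and then show that no other method has a better exponent.

### 4.1 Simulating for one Hardy time

**Lemma 1 (Constant-query step).** *Under Assumption 1, let $0<\Delta\le1/(64G^2)$. From any $x$, one can sample within total variation $2\exp\{-1/(32G^2\Delta)\}$ of $P_\Delta(x,\cdot)$ using at most $8$ point queries in expectation.*

The error is exponentially small in the inverse step size. A long window therefore costs only an extra logarithm.

**Theorem 2 (Dimension-free sampler).** *Under Assumption 1, let $T\in[1,\infty]$ and $\delta\in(0,1/4]$, and set*
$$t=\min\{T,\ 15M\log(54/\delta)\}.$$
*One can sample within total variation $\delta$ of $\mu_T^v$ using at most $CG^2t\log(G^2t/\delta)$ point queries in expectation.*

Appendix B gives the algorithm. For $b(x)=-x$, all its transitions and weights are explicit.

### 4.2 A hidden gate forces the full load

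Let $b(x)=-x$, and let $\mathbf e$ be the first coordinate vector. The constant residuals $\pm G\mathbf e$ generate the laws
$$\gamma_T^\pm=\mathcal N\big(\pm(1-e^{-T})G\mathbf e,\ (1-e^{-2T})I\big).$$
In the *sign problem*, $\mu_T^v$ is promised to be within total variation $1/20$ of $\gamma_T^+$ or $\gamma_T^-$. The algorithm must name the sign with probability at least $2/3$.

**Theorem 3 (Lower bound for one bit).** *There is a universal $G_0$ such that the following holds. Let*
$$G\ge G_0,\qquad 1\le\ell\le G^2,\qquad d\ge\ell^2G^2+2,\qquad T\in[G^6,\infty].$$
*Suppose an algorithm solves the sign problem with at most $q$ segment queries for all smooth $\ell$-Lipschitz residuals with $|v|\le G$ that satisfy the promise. Then*
$$q\ \ge\ c\,e^{-CG^2/\ell}\,\frac{H\log H}{G^2}.\tag{2}$$
*The same bound holds for sampling $\mu_T^v$ within total variation $1/4$.*

In the proof (Appendix C), the algorithm knows both wells and the barrier between them. Only the direction of the gate and the well that it drains are hidden.

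### 4.3 The resulting complexity

**Corollary 1 (Query exponent).** *For $G\ge G_0$ and $T\in[G^6,\infty]$,*
$$c\,\Lambda^{-1}H\log H\ \le\ Q_T(G)\ \le\ C\,\Lambda\,H\log H .$$
*In particular,*
$$cM\le Q_\infty(G)\le C\Lambda^2M,\qquad \log Q_\infty(G)=\Lambda+O(\log\Lambda).$$

Up to polynomial factors in the load, the cost grows linearly with the window length until the Hardy time and then saturates.

A Lipschitz bound $\ell$ on the residual limits the adverse height of the profile. For large $\ell$, it reduces the exponent by a fraction of order $1/\ell$.

**Corollary 2 (Effect of a Lipschitz bound).** *For $G\ge G_0$ and $1\le\ell\le G^2$,*
$$\Big(1-\frac C\ell\Big)\Lambda-C\log\Lambda\ \le\ \log Q_\infty(G,\ell)\ \le\ \Big(1-\frac1\ell\Big)\Lambda+C\log\Lambda .$$

By Theorem 3, the gradient exponent $\Lambda/4$ is already exceeded at a constant $\ell$ and in dimension $O(\Lambda)$.

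### 4.4 Why gradient structure matters beyond load

For a gradient, the work along any path fixes the ratio of the stationary densities at its endpoints. A hidden route cannot change that ratio.

**Proposition 1 (The sign problem for gradients).** *Let $G\ge G_0$, $T=\infty$, and $v=\nabla f$ with $f\in C^1$ and $|v|\le G$. In every dimension, the sign problem can be solved with two values of $f$, or with $O(\Lambda^2)$ point queries.*

Appendix D proves the proposition and both corollaries.

## 5 Conclusion

For bounded-amplitude windows, the load is the exact exponent of the worst-case sampling cost, and the Hardy capacity gives that cost up to a factor $O(\Lambda^2)$. Accurate simulation of the dynamics is optimal to this precision. The fourth-root speedup for Gaussian tilts depends on the existence of a potential. Without one, a rarely opened gate can decide which mode receives the mass.

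## A Ornstein–Uhlenbeck estimates and forgetting

This appendix collects the estimates used in both bounds. A *standard OU process* solves $dU=-U\,dt+\sqrt2\,dB$, and $\mathcal L$ denotes its generator. In one dimension, let $\tau_r=\inf\{t:U_t\ge r\}$.

### A.1 Hitting times

On $[1,\infty)$ the function $m$ is increasing, $m(r)\ge\max\{1,r^2/2\}$, and
$$c\,m(r)\le\int_{r-1/(2r)}^re^{s^2/2}ds\le\int_0^re^{s^2/2}ds\le\int_0^re^{rs/2}ds\le2m(r).\tag{3}$$
A change of variables writes the Hardy capacity as
$$4\sup_{u>-G}\int_{-G}^ue^{s^2/2}ds\int_u^\infty e^{-s^2/2}ds.$$
The product $\int_0^ue^{s^2/2}ds\int_u^\infty e^{-s^2/2}ds$ is bounded for $u>0$. By (3), the capacity is therefore comparable to $M$.

**Lemma 2.** *Let $r\ge1$.*

*(a) For every $u$, $\ \mathbb E_u\tau_r\le6m(r)+2\max\{-u,0\}$.*

*(b) For $u\ge0$, $\ \mathbb P_u(\tau_r>t)\le27e^{-t/(15m(r))}$.*

*(c) For $r\ge2$ and $u\le r-1$, $\ \mathbb P_u(\tau_r\le t)\le C\{e^{-r}+t/m(r)\}$.*

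*(d) For a standard OU process in $\mathbb R^n$ started at $0$ and a time interval $I$ of length $h$,*
$$\mathbb P\Big(\sup_I|U|\ge\sqrt n+r\Big)\le(2+h)e^{-r^2/4}.$$

*Proof.* (a) For $u\le r$, the mean hitting time is
$$\psi(u)=\int_u^re^{s^2/2}\int_{-\infty}^se^{-p^2/2}\,dp\,ds .$$
The outer integrand is at most $\sqrt{\pi/2}$ for $s\le0$ and at most $\sqrt{2\pi}\,e^{s^2/2}$ for $s\ge0$. Now use (3).

(b) On $(-\infty,r]$ put $V=4\psi+u^2+m(r)$. Then $\mathcal LV=-2(1+u^2)$, and (a) gives $m(r)\le V\le30m(r)(1+u^2)$. Thus $e^{t/(15m(r))}V(U_t)$, stopped at $\tau_r$, is a supermartingale. The claim follows because $V(u)\le27m(r)$ for $0\le u\le r$.

(c) Put
$$\Psi(u)=\int_0^{u_+}e^{s^2/2}\int_0^se^{-p^2/2}\,dp\,ds.$$
This function is nonnegative, $C^1$ and piecewise $C^2$, with $\mathcal L\Psi\le1$. Optional stopping gives $\Psi(r)\,\mathbb P_u(\tau_r\le t)\le\Psi(r-1)+t$. By (3), $\Psi$ is comparable to $m$ on $[1,\infty)$, and $m(r-1)\le Ce^{-r}m(r)$.

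(d) Put $p=(|x|-\sqrt n)_+$ and $F=e^{p^2/4}$. Where $p>0$, the radial drift $(n-1)/|x|-|x|$ is at most $-p$. Hence
$$\mathcal LF\le\big(\tfrac12-\tfrac{p^2}4\big)F\le2-F\le1 .$$
The bound $\mathcal LF\le 2-F$ also holds where $p=0$. It follows that $\mathbb EF(U_t)\le2$ for all $t$. Optional stopping on $I$ finishes the proof. ∎

### A.2 Forgetting

Drive $X$ and the reference process $X^0$ with the same noise from the same point. Almost everywhere, $\frac d{dt}|X_t-X_t^0|\le G-|X_t-X^0_t|$. Therefore
$$|X_t-X_t^0|\le G\qquad\text{for all }t.\tag{4}$$
This uses only the amplitude bound, so it also holds for time-dependent residuals.

**Lemma 3.** *There is a unique stationary law $\mu^v_\infty$, and $\mu_T^v\to\mu_\infty^v$ in total variation. For finite $t\le T\le\infty$,*
$$\mathrm{TV}(\mu^0_{T-t}P_t,\ \mu_T^v)\le27e^{-t/(15M)}.$$

*Proof.* First let $v$ be Lipschitz, and couple two copies by reflection. Until they meet, half their distance satisfies
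$$dD\le(G-D)\,dt+\sqrt2\,dW.$$
So $G-D$ dominates a standard OU process, and
$$\mathrm{TV}\big(P_t(x,\cdot),P_t(x',\cdot)\big)\le\mathbb P_{G-|x-x'|/2}(\tau_G>t).\tag{5}$$

For Borel $v$, take mollifications $v_k\to v$ almost everywhere, with $|v_k|\le G$. The relative entropy of the path law for $v$ with respect to that for $v_k$ is $\frac14\mathbb E\int_0^t|v-v_k|^2(X_s)\,ds$. It tends to zero because $X_s$ has a density. Hence (5) holds for $v$.

For finite $T$, (4) couples $\mu^0_{T-t}$ and $\mu^v_{T-t}$ within distance $G$. The stated bound follows from (5) and Lemma 2(b).

The dissipative reference has a stationary law $\mu^0_\infty$. Starting both processes from it gives, in the same way,
$$\mathrm{TV}(\mu^0_\infty P_t,\ \mu^0_\infty P_{t+s})\le27e^{-t/(15M)}\qquad(s\ge0).$$
Thus $\mu_\infty^0P_t$ converges in total variation to a stationary law, with the stated bound. The right side of (5) tends to zero for all $x,x'$. This gives uniqueness and convergence from every initial law. ∎

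## B The sampler

This appendix proves Lemma 1 and Theorem 2.

### B.1 Expansion around the reference

Let $J_s$ be the derivative of the reference flow in its starting point $x$, and put
$$I_u=\frac1{\sqrt2\,u}\int_0^uJ_s^\top dB_s .$$
We use the Bismut–Elworthy–Li formula (Elworthy and Li, 1994): under Assumption 1, $\nabla P_u^0f(x)=\mathbb E_x[f(X^0_u)I_u]$ for bounded Borel $f$.

Dissipativity gives $\|J_s\|_{\rm op}\le1$. The stochastic integral $\langle v(x),I_u\rangle$ therefore has quadratic variation at most $G^2/(2u)$. It is centered and sub-Gaussian with that variance proxy.

Define $K_uf=\langle v,\nabla P^0_uf\rangle$, so that $\|K_uf\|_\infty\le G(2u)^{-1/2}\|f\|_\infty$. For smooth compactly supported $f$, Itô's formula applied to $P^0_{\Delta-s}f(X_s)$ gives
$$P_\Delta f=P^0_\Delta f+\int_0^\Delta P_{\Delta-u}K_uf\,du .$$
At each $x$, both sides integrate $f$ against a finite signed measure. The identity thus extends to bounded Borel $f$.

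After $n$ iterations the remainder is at most $(G\sqrt{2\Delta})^n\|f\|_\infty$, which tends to zero for $\Delta\le1/(64G^2)$. With $u_0=\Delta-u_1-\dots-u_n$, we obtain
$$P_\Delta f=P_\Delta^0f+\sum_{n\ge1}\int_{u_0,\dots,u_n>0}P^0_{u_0}K_{u_1}\cdots K_{u_n}f\ du_1\cdots du_n.\tag{6}$$

### B.2 One step

*Proof of Lemma 1.* Generate a proposal $(Y,W)$ as follows.

1. Draw $N\ge1$ with $\mathbb P(N=n)=2^{-n}$. Draw $u_1,\dots,u_N$ independently with density $(2\sqrt{\Delta u})^{-1}$ on $(0,\Delta)$, and set $u_0=\Delta-\sum_{i\ge1}u_i$.
2. If $u_0\le0$, draw $Y\sim P^0_\Delta(x,\cdot)$ and set $W=1$.
3. Otherwise draw $Z_0\sim P^0_{u_0}(x,\cdot)$. For $i=1,\dots,N$, run the reference from $Z_{i-1}$ for time $u_i$, obtaining an endpoint $Z_i$ and a vector $I_{u_i}$. Set
$$\xi_i=4\sqrt{\Delta u_i}\,\langle v(Z_{i-1}),I_{u_i}\rangle,\qquad Y=Z_N,\qquad W=1+\prod_{i=1}^N\xi_i .$$

Let $\bar W$ be $W$ clipped to $[0,2]$. Accept $Y$ with probability $\bar W/2$, and repeat until acceptance.

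Given $N$ and the $u_i$, the law of $Y$ is $P^0_\Delta(x,\cdot)$ in both cases. The factors $4\sqrt{\Delta u_i}$ cancel the sampling density $2^{-n}\prod_i(2\sqrt{\Delta u_i})^{-1}$. Hence (6) gives $\mathbb E[Wf(Y)]=P_\Delta f(x)$.

Given the past, each $\xi_i$ is sub-Gaussian with variance proxy $\nu=8G^2\Delta\le1/8$. Its conditional absolute mean is at most $1$. By Cauchy–Schwarz, the conditional mean of $|\xi_i|\mathbf 1_{\{|\xi_i|>1\}}$ is at most $(2\nu e^{-1/(2\nu)})^{1/2}\le e^{-1/(4\nu)}$.

Clipping occurs only if some $|\xi_i|>1$, and it changes $W$ by at most $\prod_i|\xi_i|$. Summing over that index and conditioning successively gives
$$\eta:=\mathbb E|W-\bar W|\le\sum_{n\ge1}n2^{-n}e^{-1/(4\nu)}=2e^{-1/(32G^2\Delta)}\le\tfrac12 .$$

The measure $f\mapsto\mathbb E[\bar Wf(Y)]$ is within $\eta$ of $P_\Delta(x,\cdot)$ in $L^1$. Normalizing it moves it by at most another $\eta$. The accepted sample thus has total variation error at most $\eta$.

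Each proposal is accepted with probability at least $(1-\eta)/2\ge1/4$ and uses at most $\mathbb EN=2$ queries on average. Wald's identity gives the bound $8$. ∎

### B.3 A whole window

*Proof of Theorem 2.* Draw a point from $\mu^0_{T-t}$, which needs no queries. Apply Lemma 1 for $k=\lceil CG^2t\log(G^2t/\delta)\rceil$ steps of length $t/k$. For a large enough $C$ the step size is admissible, and the accumulated error is at most
$$2k\exp\{-k/(32G^2t)\}\le\delta/2.$$
If $t=T$ there is no other error. If $t<T$, Lemma 3 adds at most $\delta/2$. ∎

## C The hidden gate

This appendix proves Theorem 3. We take $b(x)=-x$ and $G$ sufficiently large. The notation $o(1)$ refers to $G\to\infty$, uniformly in the other parameters.

### C.1 Construction

Write $x=(y,z)\in\mathbb R\times\mathbb R^{n+1}$, where $n=d-2$. For a unit vector $\theta$ in the second factor, let $s=\langle z,\theta\rangle$ and $z^\perp=z-s\theta$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

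The construction has a width $w$ and a level $a$. They are chosen in Section C.3 and satisfy
$$1/G\le w\le a/4,\qquad 1\le a\le G.\tag{7}$$
Put $a_0=a-w-1/G>0$ and $\rho=\sqrt n+3G$. Define
$$\bar v(x)=G\{\chi(y/w)-\chi(-y/w)\}\,\mathbf e,\qquad g_\theta(z)=\chi\Big(\frac{s-a_0}w\Big)\,\chi\Big(\frac{\rho-|z^\perp|}G\Big),$$
$$v^{\theta,+}(x)=\bar v(x)+G\,\chi(-y/w)\,g_\theta(z)\,(\mathbf e+\theta).$$
Let $v^{\theta,-}(x)=Rv^{\theta,+}(Rx)$, where $R(y,z)=(-y,z)$. Both fields equal $\bar v$ when $z\notin\operatorname{supp}g_\theta$.

For $y\ge0$ we have $v^{\theta,+}=\bar v$. For $y\le0$,
$$v^{\theta,+}=G\chi(-y/w)\{(1-g_\theta)(-\mathbf e)+g_\theta\,\theta\}.$$
Thus $|v^{\theta,\pm}|\le G$. These fields are smooth and $(C_0G/w)$-Lipschitz for a universal $C_0$, which we take to be at least $6$.

Under $v^{\theta,+}$, the component $z^\perp$ is a standard OU process. If the second factor of $g_\theta$ is replaced by $1$, the coordinates $(y,s)$ form the planar diffusion
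$$\begin{aligned}dY&=\{-Y+G\chi(Y/w)-G\chi(-Y/w)(1-g(S))\}\,dt+\sqrt2\,dB,\\ dS&=\{-S+G\chi(-Y/w)\,g(S)\}\,dt+\sqrt2\,dB'.\end{aligned}\tag{8}$$
Here $g(s)=\chi((s-a_0)/w)$, and $B,B'$ are independent.

### C.2 Crossing through an open gate

**Lemma 4.** *There are universal $c,C_1>0$ with the following property. Assume (7), and start (8) with $Y_0\ge-4G$ and $S_0\ge a$. Then $Y$ visits $[w+1,\infty)$ by time $t_*=\log(4G)+2$ with probability at least*
$$p_0=c\,G^{-2}e^{-C_1Gw}.$$

*Proof.* We use three stages and the strong Markov property. A stage is skipped if its target has already been reached.

*Reaching $-w$.* While $Y<-w$ and $S>a-1/G$, the two drifts are $-Y$ and $G-S$. During this period $Y=U$ and $S-(a-1/G)\ge U'$. Here $U,U'$ are the independent standard OU processes driven by $B,B'$ and started at $Y_0$ and $1/G$. The comparison for $S$ uses $a\le G$.

Let $t_1=\log(4G)$. If $U_{t_1}\ge0$ and $U'>0$ on $[0,t_1]$, then $Y$ reaches $-w$ by time $t_1$. The first event has probability at least $c$, since $U_{t_1}$ has mean at least $-1$ and variance at least $1/2$.

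For the second event, write $U'_t=e^{-t}(1/G+\beta_{e^{2t}-1})$ with $\beta$ a Brownian motion. By the reflection principle, its probability is
$$\mathbb P\big(|\beta_{16G^2-1}|<1/G\big)\ge cG^{-2}.$$

*Reaching $2w$.* Below $2w$, the drift of $Y$ is at least $-2G$. From $Y\ge-w$, the event $\sqrt2B_{w/G}\ge5w$ therefore forces a visit to $2w$ within time $w/G\le1$. Since $Gw\ge1$, this event has probability at least $e^{-C_1Gw}$.

*Reaching $w+1$.* Now $Y\ge w+1/G$, and the drift on $[w,w+1]$ is at least $G/2$. With probability $1-e^{-1/4}$, we have $\sqrt2B_t>-1/G-Gt/4$ for all $t$. On this event $Y_t>w+Gt/4$ until $Y$ leaves $(w,w+1)$. So it exits at the top within time $4/G\le1$. ∎

### C.3 Choice of parameters

Put $w=C_0G/\ell$. Then $w\ge1/G$, and the residuals above are $\ell$-Lipschitz. Let $C_2=\max\{C_1+1,6\}$. Note that $H\ge G^6$.

Suppose first that $e^{C_2Gw}>H^{1/4}$. For $C\ge8C_0C_2$ and $c\le1$, the right side of (2) is then at most $1$. One query is necessary because the constant residuals $\pm G\mathbf e$ satisfy the promise with opposite signs. So (2) holds in this case.

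Assume from now on that $e^{C_2Gw}\le H^{1/4}$. Set
$$h=c_1e^{-Gw}H,\qquad L=c_2G^{-2}e^{-C_2Gw}H,$$
where the small universal constants $c_1,c_2\le1$ are fixed below, in that order. For large $G$,
$$G^4\le h\le H,\qquad G^2\le H^{1/3}\le L\le M.$$
Define $a\in[1,G]$ by $m(a)=L$. Then
$$a^2\ge\tfrac23\log H.\tag{9}$$
Our assumption gives $Gw\le\frac1{24}\log H\le G^2$. Hence $w\le G$ and $w^2\le Gw\le a^2/16$. This verifies (7).

### C.4 The gate selects the well

**Lemma 5.** *For every $\theta$, the time-$T$ law under $v^{\theta,\pm}$ is within total variation $1/20$ of $\gamma_T^\pm$.*

*Proof.* By symmetry we treat the sign $+$. The construction is the same for all $T\ge M$, so Lemma 3 reduces the case $T=\infty$ to finite $T$.

*Localization.* Let $\tilde X$ equal $X$ up to time $T-h$. Afterwards, let it use the same noise with the second factor of $g_\theta$ replaced by $1$. Its coordinates $(Y,S)$ then solve (8).

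Let $\mathcal E$ be the event that the reference process $X^0$ satisfies, throughout $[T-h,T]$,
$$|y|\le1+2G,\qquad|s|\le1+2G,\qquad|z^\perp|\le\sqrt n+2G.$$
Lemma 2(d) gives $\mathbb P(\mathcal E^c)\le3(2+M)e^{-G^2}=o(1)$. On $\mathcal E$ the second factor equals $1$ throughout the window, so $\tilde X=X$ there. By (4), also $Y,S>-4G$ on the window.

*Arrival.* Measure time from $T-h$, and let $\zeta$ be the first time that $\min\{Y,S\}\le-4G$. Define successive trials by
$$\sigma_0=0,\qquad \varsigma_j=\inf\{t\ge\sigma_{j-1}:S_t\ge a\},\qquad\sigma_j=\varsigma_j+t_*.$$
Trial $j$ succeeds if $Y\ge w+1$ at some time in $[\varsigma_j,\sigma_j]$. Take $k=\lceil6/p_0\rceil$. By Lemma 4,
$$\mathbb P(\text{the first $k$ trials fail and }\varsigma_k<\zeta)\le(1-p_0)^k\le e^{-6}.$$

The drift of $S$ is at least $-S$, so $S$ dominates a standard OU process. On $\{\sigma_{j-1}<\zeta\}$, Lemma 2(a) bounds the conditional mean of $\sigma_j-\sigma_{j-1}$ by $6L+8G+t_*\le16L$.

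If $\mathcal E$ holds and $\sigma_k>h/2$, then
$$\sum_{j\le k}(\sigma_j-\sigma_{j-1})\mathbf 1_{\{\sigma_{j-1}<\zeta\}}>h/2.$$
By Markov's inequality, this has probability at most $32kL/h\le Cc_2/c_1$. Outside $\mathcal E^c$ and these two exceptional events, $Y$ reaches $[w+1,\infty)$ in the first half of the window.

*Retention.* While $Y>w$, the process $G-Y$ is a standard OU process. Apply Lemma 2(c) with $r=G-w$, noting that $m(G-w)\ge e^{-Gw}M$. After its first visit to $[w+1,\infty)$ in the window, $Y$ returns to $w$ within time $h$ with probability at most $o(1)+Cc_1$.

Choose $c_1$ and then $c_2$ so that all the exceptional probabilities sum to at most $1/50$. Return to the original clock. On an event $\mathcal G$ of probability at least $49/50$, the first coordinate of $X$ exceeds $w$ throughout $[T-h/2,T]$. The residual along $X$ then equals $G\mathbf e$ on that interval.

*Total variation.* Let $X^+$ solve (1) with the constant residual $G\mathbf e$ and the same noise. By (4), $|X-X^+|\le2G$ at all times. On $\mathcal G$, it follows that $|X_{T-1}-X^+_{T-1}|\le2Ge^{1-h/2}$.

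Let $\Pi$ be the unit-time kernel of $X^+$. It is Gaussian and satisfies $\mathrm{TV}(\Pi(x,\cdot),\Pi(x',\cdot))\le|x-x'|$. Write $\mu_t$ for the law of $X_t$. On $\mathcal G$, the process $X$ follows the constant-residual equation during $[T-1,T]$. Consequently
$$\mathrm{TV}(\mu_T,\mu_{T-1}\Pi)\le\tfrac1{50},\qquad \mathrm{TV}(\mu_{T-1}\Pi,\gamma_T^+)\le\tfrac1{50}+2Ge^{1-h/2}.$$
The sum is at most $1/20$ for large $G$. ∎

### C.5 Queries miss the gate

*Proof of Theorem 3.* The support of $g_\theta$ is closed and lies in the cone
$$\mathcal C_\theta=\{z\ne0:\ \langle z,\theta\rangle\ge(a_0/\rho)|z^\perp|\}.$$
If $z\notin\mathcal C_\theta$, the segment $[0,z]$ avoids this support. A segment query at $(y,z)$ then has the same answer for $\bar v$, $v^{\theta,+}$ and $v^{\theta,-}$.

Let $\theta$ be uniform on the sphere and fix $z\ne0$. By rotation invariance,
$$p:=\mathbb P(z\in\mathcal C_\theta)=\mathbb P(\xi_0\ge a_0|\xi|/\rho),$$
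where $\xi_0\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_n)$ are independent.

Gaussian concentration gives $\mathbb P(|\xi|<\sqrt n-3G)\le e^{-2G^2}$. Outside that event, the bound $\sqrt n\ge\ell G$ yields
$$a_0|\xi|/\rho\ \ge\ a_0-6G^2/\sqrt n\ \ge\ a_0-w\ \ge\ a-3w\ \ge\ a/4 .$$
Using the Gaussian tail bound, the identity $m(a)=L$, and (9), we obtain
$$p\le\frac Ca\,e^{-a^2/2+3Gw}+e^{-2G^2}\le\frac{Ce^{3Gw}}{a^2L}\le\frac{CG^2e^{(C_2+3)Gw}}{H\log H}.\tag{10}$$

Run the algorithm on $\bar v$, stopping it if it requests more than $q$ queries. These queries are independent of $\theta$. With probability at least $1-qp$, all of them miss $\mathcal C_\theta$. In that case the runs on $v^{\theta,+}$ and $v^{\theta,-}$ with the same random seed coincide with this run.

Hence, for some $\theta$, the two output laws are within total variation $qp$. By Lemma 5, the two residuals satisfy the promise with opposite signs. Success probability $2/3$ forces $qp\ge1/3$. Since $Gw=C_0G^2/\ell$, (10) gives (2).

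Finally, a sample with error $1/4$ solves the sign problem. Its first coordinate has the correct sign with probability at least $1-\frac14-\frac1{20}-o(1)\ge\frac23$. ∎

## D Complexity bounds and the gradient case

*Proof of Corollary 1.* For the lower bound, apply Theorem 3 with $\ell=G^2$.

For the upper bound, apply Theorem 2 with $\delta=1/8$, and stop the sampler once it reaches eight times its expected query bound. This adds at most $1/8$ to the error. We have $t\le CH$ and $H\ge G^6$, so the budget is at most $CG^2H\log H$.

For $T=\infty$, note that $\log M$ is comparable to $\Lambda$. ∎

*Proof of Corollary 2.* The lower bound is Theorem 3 with $T=\infty$.

For an $\ell$-Lipschitz residual, the half-distance in Lemma 3 has drift at most $\Omega'(D)$, where
$$\Omega(r)=\int_0^r\big(\min\{\ell u,G\}-u\big)\,du .$$
This function is nondecreasing on $[0,G]$, with $\Omega(G)=(1-1/\ell)\Lambda$. For $r\ge G$ it equals $\Omega(G)-(r-G)^2/2$. From half-distance at most $G/2$, the mean coupling time is therefore at most
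$$\int_0^{G/2}e^{-\Omega(u)}\int_u^\infty e^{\Omega(r)}\,dr\,du\le CG^2e^{(1-1/\ell)\Lambda}.$$

Let $t$ be sixteen times the right side. By Markov's inequality and the proof of Lemma 3, $\mathrm{TV}(\mu^0_\infty P_t,\mu^v_\infty)\le1/16$. Simulate for time $t$ with error $1/16$ as in Appendix B.3, and truncate as above. The budget is at most $CG^6e^{(1-1/\ell)\Lambda}$. ∎

*Proof of Proposition 1.* The stationary law $\mu$ is proportional to $e^f\gamma$. The densities $r_\pm=d\mu/d\gamma^\pm_\infty$ satisfy $\log r_\pm=f\mp Gy+K$, with the same constant $K$.

Draw $\xi\sim\mathcal N(0,I_d)$, and let $\xi_1$ be its first coordinate. Consider
$$D=\log\frac{r_+(\xi+G\mathbf e)}{r_-(\xi-G\mathbf e)}=f(\xi+G\mathbf e)-f(\xi-G\mathbf e)-2G\xi_1 .$$
Suppose $\mathrm{TV}(\mu,\gamma^+_\infty)\le1/20$. Then
$$\gamma_\infty^+\big(r_+\le\tfrac35\big)\le\tfrac52\int(1-r_+)_+\,d\gamma^+_\infty\le\tfrac18,$$
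$$\gamma_\infty^-\big(r_-\ge\tfrac25\big)\le\gamma^-_\infty(y>0)+\tfrac52\,\mu(y\le0)\le\tfrac18+o(1).$$
So $D\ge\log(3/2)>0.4$ with probability at least $3/4-o(1)$. The other sign is symmetric. The sign of $D$ thus solves the problem with two values of $f$.

For point queries, take $u$ uniform on $[-G,G]$. The variable $2G\langle v(\xi+u\mathbf e),\mathbf e\rangle$ is bounded by $2G^2$, and its conditional mean is $f(\xi+G\mathbf e)-f(\xi-G\mathbf e)$. By Chebyshev's inequality, $CG^4$ independent copies estimate $D$ within $0.4$ with probability $0.99$. The overall success probability exceeds $2/3$ for large $G$. ∎

## E Limitation

We determine the exponent but not the polynomial prefactor: the upper and lower bounds in Corollary 1 differ by a factor of order $\Lambda^2$. At a fixed Lipschitz bound, the coefficient of $1/\ell$ in Corollary 2 is also undetermined.

The lower bound is a worst-case statement in dimension polynomial in $\Lambda$. It concerns the law generated by the learned drift, and it does not assert that trained networks contain such gates. The upper bound counts queries to the residual and treats simulation of the reference as free, which is a substantive assumption when the reference is nonlinear.
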